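# Fixed Effects in Place of a Continuous Regressor: Sharp Rates for Partially Identified Discrete Response Panels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distribution-free binary choice panel models are only partially identified when all regressors are discrete, and the usual sign restrictions do not tighten as the number of periods $T$ grows. We show that if the shocks are serially independent, with a common unknown distribution, the fixed effect takes over the role of the missing continuous regressor. When it has a density on an interval longer than the range of the index, the identified set has diameter $O(1/T)$, even with three support points. The result covers static models, state dependence and arbitrary feedback. The rate is exact when the data come from a logit, and the interval cannot in general be shorter. We construct a point estimator with error $O_p(1/T+n^{-1/2})$. We also construct a confidence polyhedron that is valid in finite samples and has the optimal diameter, of order $1/T+(T\log n)^{-1/2}$.

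## 1 Introduction

Semiparametric analysis of binary panel data began with Manski (1987), who recovered the coefficients of a threshold-crossing model with fixed effects without specifying the distribution of the shocks. Honoré and Kyriazidou (2000) extended the argument to state dependence. Both rely on a continuously distributed regressor. Khan, Komarova and Nekipelov (2024, henceforth KKN; revised 2026) ask what remains when every regressor is discrete. In their panel models the restrictions give the signs of finitely many linear forms in the coefficients. Apart from ties, these signs leave a polyhedron with non-empty interior, and it stays the same however long the panel becomes.

In this paper we show that the conclusion changes when the shocks are independent over time with a common unknown distribution. Honoré and Kyriazidou assume this, and so does the dynamic design of KKN. Units with different fixed effects then sit at different points of the same distribution function, and comparing them reveals the magnitudes of the coefficients. Heterogeneity, normally a nuisance to be differenced out, supplies the continuous variation that the regressors lack.

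Our main result is that the identified set lies within distance $C/T$ of the true coefficients. Regularity is required only of the data generating process. The rival structures that make up the identified set may have any continuous, strictly increasing shock distribution, any distribution of fixed effects and any feedback from outcomes to regressors.

We find that this result cannot be improved in general. For a logit with normal fixed effects the identified set contains a ball of radius proportional to $1/T$. Under the same kind of design, no shock distribution gives point identification at a finite $T$. If the fixed effects are less dispersed than the index, the set may not shrink at all.

The proof leads to procedures computed by linear programming. A point estimator has error of order $1/T+n^{-1/2}$. A confidence set covers the identified set at every sample size under every structure, and no valid confidence set has a diameter of smaller order.

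Our paper builds on several lines of work. Chamberlain (2010), Davezies, D'Haultfœuille and Mugnier (2023) and Bonhomme, Dano and Graham (2023) study identification with a known shock distribution. Honoré and Tamer (2006) and Chernozhukov, Fernández-Val, Hahn and Newey (2013) find that bounds narrow with $T$, but they either specify that distribution or target average and quantile effects. Khan, Ponomareva and Tamer (2023), Pakes and Porter (2024), Chesher, Rosen and Zhang (2024) and Botosaru, Loh and Muris (2024) characterize identified sets at fixed $T$ under nonparametric restrictions. Zhu (2022) weakens the support conditions for point identification. We know of no earlier rate for the coefficients when the shock distribution is unknown and the regressors have a fixed finite support.

Several ingredients have precedents. Identification at $T=\infty$ is a form of additive conjoint measurement (Luce and Tukey, 1964), and it resembles the iteration arguments of D'Haultfœuille and Février (2015) and Torgovitsky (2015). Douglas (2001) and Williams (2019) use many binary responses as a proxy for a latent trait. The rates $1/T$ and $(T\log n)^{-1/2}$ arise in estimating a binomial mixing distribution (Tian, Kong and Valiant, 2017; Vinayak, Kong, Valiant and Kakade, 2019). What we add is that these rates pass to the coefficients without loss, through an unknown link and under feedback, and that they are sharp there.

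Section 2 presents the model and two illustrative designs. Section 3 determines the size of the identified set. Section 4 develops the estimators, Section 5 verifies our conditions in static and dynamic panels, and Section 6 concludes. Proofs are in the Appendix.

## 2 Identification, Rate Sharpness and Robustness

For each unit we observe initial information $W$ and pairs $(X_t,Y_t)$, $t=1,\dots,T$, with $Y_t\in\{0,1\}$. The scalar fixed effect $c$ is unobserved. The model is

$$
P(Y_t=1\mid c,W,X_1,\dots,X_t,Y_1,\dots,Y_{t-1})=F(c+X_t'\alpha). \tag{2.1}
$$

It holds when $Y_t=\mathbf 1\{c+X_t'\alpha\ge\epsilon_t\}$ and $\epsilon_t\sim F$ is independent of the conditioning variables.

**Assumption 1.**

(i) $X_t$ takes values in a set $\mathcal X\subset\mathbb R^K$, $K\ge2$, which has $J<\infty$ points and is not contained in a hyperplane. We call these points cells.

(ii) $\alpha\in\mathcal A=\{a\in\mathbb R^K:a_1=1\}$.

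(iii) $F$ is a continuous, strictly increasing distribution function on $\mathbb R$.

Assumption 1 is maintained throughout. A *structure* is a pair $(\alpha,F)$ together with a joint law of $c$ and the observables that satisfies (2.1). The regressors may contain lagged outcomes and may depend on $c$ and on the past in any way. The *identified set* $\mathcal A_T$ consists of the coefficients of all structures that generate the true law of the observables.

**Illustrative Design 1.** There is a control state and there are two treatments: $\mathcal X=\{(0,0),(1,0),(0,1)\}$ and $\alpha=(1,\theta)$.

**Illustrative Design 2.** $X_t=(Z_t,Y_{t-1})$ with $Z_t$ binary, and $\alpha=(1,\gamma)$. Here $\gamma$ measures state dependence relative to the effect of $Z_t$.

Let $\alpha_0$ be the true coefficient. Write $v_x=x'\alpha_0$ for the index of cell $x$, and $D=\max_xv_x-\min_xv_x$ for the range of the index. Let $N_x$ be the number of periods in which $X_t=x$.

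**Assumption 2.** For a constant $M\ge1$, the true structure satisfies the following in some subpopulation defined by $W$.

(i) $\|\alpha_0\|\le M$. On an interval $I$ of length $D+6/M$, the fixed effect has a density between $1/M$ and $M$. The same bounds hold for the density of $F$ on $I+v_x$, for every $x$.

(ii) For some integer $m\in[T/M,T]$, $P(\min_xN_x<2m)\le Me^{-m/M}$.

Part (i) asks that heterogeneity be continuous and wider than the effect of the regressors. Part (ii) asks that units spend a positive fraction of time in each cell. Neither is imposed on rival structures.

Conditioning on $W$ preserves (2.1). When we use a subpopulation, probabilities are therefore taken within it, and $n$ is the number of independent units sampled from it. Constants $C$ and $T_0$ never depend on $n$ or $T$. In upper bounds they depend only on $\mathcal X$, $M$ and the stated tuning constants.

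KKN ask whether a set estimator approaches the identified set, and whether it behaves stably near every parameter value. Since $T$ varies here, we use the following counterparts. A set estimator is *robust* at level $\tau$ if it contains $\mathcal A_T$ with probability at least $1-\tau$ under every structure. It is *rate sharp* if its diameter has the smallest order that a robust estimator can attain.

## 3 Classic restrictions and their extension

### 3.1 Review

Suppose the regressors are strictly exogenous and we assume only, as Manski (1987) does, that the shocks are conditionally stationary. Then any $a$ that orders the cells as $\alpha_0$ does is compatible with the data, for every $T$. To see this, take an increasing homeomorphism $\chi$ of $\mathbb R$ with $\chi(v_x)=x'a$. Set the fixed effect to zero and replace the shocks by $\chi(\epsilon_t-c)$.

In Illustrative Design 1 with $0<\theta<1$, the whole interval $(0,1)$ survives. The new shocks are serially dependent, however, so model (2.1) excludes this construction.

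### 3.2 Restrictions generated by heterogeneity

The idea is easiest to see in Illustrative Design 1 with $T=\infty$, where each unit's choice probabilities are observed. If a rival $(\tilde\theta,\tilde F)$ reproduces them, then $\chi=\tilde F^{-1}\circ F$ satisfies

$$
\chi(s+1)-\chi(s)=1,\qquad \chi(s+\theta)-\chi(s)=\tilde\theta
$$

on the support of $c$. Integrate the first equation over $[s_0,s_0+\theta]$ and the second over $[s_0,s_0+1]$. The two left sides are identical, so $\tilde\theta=\theta$. The argument uses an interval of length $D=1$.

At finite $T$ we work with inequalities. In a structure with coefficient $a$, let $G$ be the distribution function of $c$, and put

$$
p_x=F(c+x'a),\qquad H_x(u)=P(p_x\le u)=G\big(F^{-1}(u)-x'a\big).
$$

If $H_x(u)>H_z(u')$, then $F^{-1}(u)-x'a>F^{-1}(u')-z'a$. This restriction is linear in $a$ and $F^{-1}$, and it does not involve $G$.

Let $\mathcal U_k=\{1/k,\dots,(k-1)/k\}$. Given lower and upper bounds $L_x(u)$ and $U_x(u)$ for $H_x(u)$ on this grid, define

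$$
\mathcal P(L,U)=\Big\{a\in\mathcal A:\ \text{for some }\psi:\mathcal U_k\to\mathbb R,\ \ \psi(u)-x'a\ge\psi(u')-z'a\ \text{ whenever }L_x(u)>U_z(u')\Big\}. \tag{3.1}
$$

This set is a polyhedron. Its projections are found by linear programs with fewer than $K+k$ variables.

A unit's sample frequency estimates $p_x$ only to order $T^{-1/2}$. Nevertheless, the law of the observables bounds $H_x$ to order $1/T$ in the relevant range, and (3.1) transfers that accuracy to the coefficients.

**Theorem 3.1.** *Suppose Assumption 2 holds. For $T\ge T_0$,*

$$
\sup_{a\in\mathcal A_T}\|a-\alpha_0\|\le C/T .
$$

The bound is uniform in $\alpha_0$. In particular it holds at and near the ties $v_x=v_z$, where the sign restrictions studied by KKN change discontinuously.

### 3.3 Analysis of the sharpness of the rate

The lower bounds hold in a textbook setting.

**Assumption 3.**

(i) The indices $v_x$ are distinct.

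(ii) $W$ takes finitely many values. The law of $X_t$ given $c$, $W$ and the earlier observables does not depend on $c$.

(iii) Given $W$, $c$ is normal with mean in $[-M,M]$ and variance in $[1/M,M]$.

Since $W$ may contain the whole path of any strictly exogenous regressors, this includes correlated random effects models.

**Theorem 3.2.** *Suppose Assumption 3(i)–(ii) holds.*

*(a) If $c$ has no atoms given $W$, then for every $F$ and every $T$ the set $\mathcal A_T$ contains a neighborhood of $\alpha_0$ in $\mathcal A$.*

*(b) If Assumption 3(iii) holds and $F$ is logistic, there is $\kappa>0$ such that, for $T\ge T_0$, $\mathcal A_T$ contains every $a\in\mathcal A$ with $\|a-\alpha_0\|\le\kappa/T$.*

The rivals in the proof change only the coefficient, $F$ and the law of $c$ given $W$. The theorem therefore also applies when strict exogeneity is imposed.

When $F$ is known, the logit is the favorable case for identification (Chamberlain, 2010). When $F$ is unknown, logit data attain the slowest rate that Theorem 3.1 allows.

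The next result shows that $D$ is the right threshold in Assumption 2(i).

**Theorem 3.3.** *In Illustrative Design 1, let $\theta\in(0,1)$ be irrational, so that $D=1$. Suppose $c$ is supported on a fixed compact interval of length less than $1$. Then there is $\kappa>0$, independent of $T$, such that $(1,\theta+\zeta)\in\mathcal A_T$ for all $|\zeta|\le\kappa$.*

## 4 Polyhedral Estimators

Fix an integer $m$, and draw for each unit an independent Poisson variable $\nu$ with mean $m$. Let $S_x$ be the number of periods with $Y_t=1$ among the unit's first $\min(\nu,N_x)$ visits to cell $x$. Let

$$
\mathcal E=\{\min_xN_x\ge\nu\},\qquad \delta=P(\mathcal E^c).
$$

Apart from the event $\mathcal E^c$, the count $S_x$ behaves as a Poisson variable with mean $mp_x$, whatever the feedback (Lemma A.1). We write $\mathbb E_n$ for a sample average. Whenever Assumption 2 is invoked, $m$ is the integer appearing there.

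### 4.1 Point estimation

Fix a trimming constant $\rho>0$, take $k=m$, and put $\hat H_x(u)=\mathbb E_n\mathbf 1\{S_x\le mu\}$. For an allowance $e\ge0$, set $L=\hat H-e$ and $U=\hat H+e$ on $[\rho,1-\rho]$. At the other grid points set $L=-\infty$ and $U=+\infty$.

Each of the finitely many constraints in (3.1) is dropped once $e$ reaches a threshold. Hence there is a smallest $e$ for which $\mathcal P(L,U)$ is non-empty. Let $\hat\alpha$ be any point of that polyhedron.

**Theorem 4.1.** *Suppose Assumption 2 holds and $F(I+v_x)\subset[\rho,1-\rho]$ for every $x$. Suppose also that each $H_x$ has an $M$-Lipschitz derivative on $[\rho/2,1-\rho/2]$. Then, as $n,T\to\infty$,*

$$
\|\hat\alpha-\alpha_0\|=O_p\big(1/T+n^{-1/2}\big).
$$

For $n\ge T^2$ the error is $O_p(1/T)$. This is the order of the incidental parameter bias of the fixed effects maximum likelihood estimator, which requires knowledge of $F$.

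### 4.2 A robust confidence set

A robust procedure cannot rely on smoothness of $H_x$. We use instead the characteristic function of $p_x$, which we estimate by

$$
\hat\varphi_x(\omega)=\mathbb E_n\big[\mathbf 1_{\mathcal E}\,(1+i\omega/m)^{S_x}\big].
$$

Lemma A.2 gives explicit functions $q_u^\pm(p)=\int_{-k}^ke^{i\omega p}\,b_u^\pm(\omega)\,d\omega$ that bracket $\mathbf 1\{p\le u\}$. With $\hat\delta=\mathbb E_n\mathbf 1_{\mathcal E^c}$, define the allowance

$$
e(k)=\frac{12J}{\tau}\,\log(1+m)\,e^{k^2/2m}\big(\hat\delta^{1/2}+n^{-1/2}\big).
$$

Let $\hat k$ be the largest $k\in\{2,\dots,m\}$ with $e(k)\le1/k$. For $k=\hat k$ and $e=e(\hat k)$, put

$$
L_x(u)=\operatorname{Re}\!\int_{-k}^k b_u^-\hat\varphi_x-e,\qquad U_x(u)=\operatorname{Re}\!\int_{-k}^k b_u^+\hat\varphi_x+e, \tag{4.1}
$$

and let $\widehat{\mathcal A}=\mathcal P(L,U)$. If no such $k$ exists, let $\widehat{\mathcal A}=\mathcal A$. Finally, write

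$$
r_{n,T}=\frac1T+\frac1{\sqrt{T\log n}} .
$$

**Theorem 4.2.**

*(a) For every structure, every subpopulation defined by $W$, and all $n$, $T$ and $m$, we have $P(\mathcal A_T\subset\widehat{\mathcal A})\ge1-\tau$.*

*(b) Suppose Assumption 2 holds, $n\ge T^2$ and $T\to\infty$. With probability at least $1-\tau-o(1)$,*

$$
\mathcal A_T\subset\widehat{\mathcal A}\subset\{a:\|a-\alpha_0\|\le Cr_{n,T}\}.
$$

The researcher does not have to verify Assumption 2. If it fails, the set may be large but it remains valid.

### 4.3 Rate sharpness of the confidence set

**Theorem 4.3.** *Suppose Assumption 3 holds and $T\to\infty$. Let $F$ be logistic with $n\ge T^2$, or normal with $T^2\le n\le e^T$. There is $\kappa>0$ with the following property. Any confidence set that covers the coefficient with probability at least $1-\tau$ under every structure has diameter at least $\kappa r_{n,T}$ with probability at least $1-2\tau-o(1)$.*

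Thus $\widehat{\mathcal A}$ is both robust and rate sharp. The theorem also shows what robustness costs. A point estimator reaches the rate $1/T$ with $n=T^2$ units, whereas a robust confidence set needs $\log n$ of order $T$.

## 5 Extensions

### 5.1 Static panel data model

With strictly exogenous regressors, put their whole path in $W$ and use the units that visit each cell at least $2m$ times. Assumption 2(ii) then holds trivially, provided $m\ge T/M$. If the shocks are independent of $(c,W)$ and only $q$-dependent over time, keeping every $(q+1)$-th period restores (2.1).

The proofs of the upper bounds never use periods spent outside the cells under consideration. So $\mathcal X$ may be replaced in Assumption 2 by any $K+1$ affinely independent cells, with $D$ the range over those cells.

### 5.2 Dynamic panel data model

With lagged outcomes, a unit whose fixed effect is extreme rarely visits some cells. We screen out such units using the first half of the panel, which we absorb into $W$. Treating those periods as initial information can only enlarge the identified set.

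**Theorem 5.1.** *Let $X_t=(Z_t,Y_{t-1},\dots,Y_{t-\ell})$ with $\ell\ge0$ and $Z_t$ finitely supported. Hold $\alpha_0$, $F$ and the law of $c$ fixed, and suppose that:*

- *$F$ has a continuous positive density;*
- *$c$ has a continuous positive density on a closed interval of length greater than $D$;*
- *each value of $Z_t$ has probability at least $\pi_0>0$ given $c$ and the past.*

*For small $\rho_1>0$, select the units whose frequency of ones in the first $\lfloor T/2\rfloor$ periods lies in $[\rho_1,1-\rho_1]$. For large $T$, this subpopulation has probability bounded away from zero, and its remaining periods satisfy Assumption 2 with $M$ independent of $T$.*

For example, take Illustrative Design 2 with logistic shocks, normal $c$ and $\gamma\notin\{-1,0,1\}$. Let $Z_t$ be i.i.d. and non-degenerate, and let $c$, $Y_0$, the path of $Z_t$ and the shocks be mutually independent. Theorems 3.1, 3.2 and 5.1 show that the identified set for $\gamma$ has diameter of exact order $1/T$, although the only exogenous regressor is a dummy.

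## 6 Conclusions

In a binary panel with serially independent shocks, neither a known shock distribution nor a continuous regressor is needed for the identified set to collapse to a point as the panel grows. Sufficiently dispersed heterogeneity is enough. The set shrinks at the rate $1/T$, and the sharp rate for robust inference is $1/T+(T\log n)^{-1/2}$.

We have proved the lower bound $1/T$ for the identified set only in the logit case. Whether the set shrinks faster for other distributions, such as the normal, remains open. For the probit, Theorem 4.3 shows that robust inference could not benefit from faster shrinkage at sample sizes up to $e^T$.

## A Appendix

### A.1 Auxiliary results for the upper bounds

Write $I=[c_0-3d,\,c_0+D+3d]$ with $d=1/M$. For $j=1,2$, let $I_j=[c_0-jd,\,c_0+D+jd]$. Define

$$
\varphi_x(\omega)=E\big[\mathbf 1_{\mathcal E}(1+i\omega/m)^{S_x}\big].
$$

Both $\varphi_x$ and $\delta$ depend only on the law of the observables.

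**Lemma A.1.** *In every structure there are variables $S_x^*$, on an enlarged probability space, that equal $S_x$ on $\mathcal E$ and are Poisson with mean $mp_x$ given $(c,W)$. Moreover,*

$$
E\big[\mathbf 1_{\mathcal E}|1+i\omega/m|^{2S_x}\big]\le e^{\omega^2/m},\qquad \big|\varphi_x(\omega)-Ee^{i\omega p_x}\big|\le e^{\omega^2/2m}\sqrt\delta . \tag{A.1}
$$

*Under Assumption 2(ii), $\delta\le Ce^{-m/C}$.*

*Proof.* After period $T$, append infinitely many fictitious periods that cycle through the cells, with outcomes drawn according to (2.1). Let $t_1<t_2<\cdots$ be the visits to $x$.

The event $\{t_j=t\}$ is determined by the conditioning variables in (2.1). Hence $Y_{t_j}$ is Bernoulli$(p_x)$ given $c$, $W$ and $Y_{t_1},\dots,Y_{t_{j-1}}$. These outcomes are therefore i.i.d. given $(c,W)$, and $S_x^*=\sum_{j\le\nu}Y_{t_j}$ is Poisson with mean $mp_x$.

The Poisson generating function gives

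$$
E\big[(1+i\omega/m)^{S_x^*}\mid c,W\big]=e^{i\omega p_x},\qquad E\big[|1+i\omega/m|^{2S_x^*}\mid c,W\big]=e^{p_x\omega^2/m}.
$$

The first bound in (A.1) follows directly. The second follows from the Cauchy–Schwarz inequality on $\mathcal E^c$. Finally,

$$
\delta\le P(\min_xN_x<2m)+P(\nu>2m)\le Me^{-m/M}+(e/4)^m. \qquad\blacksquare
$$

We use the Beurling–Selberg functions in the form given by Vaaler (1985, Lemma 5 and Theorem 6). Let $\mathcal K(y)=(\sin\pi y/\pi y)^2$. There is an even integrable function $\mathcal J$ such that

$$
\Big|\operatorname{sgn}y-2\int_0^y\mathcal J\Big|\le\mathcal K(y)\quad\text{for all real }y.
$$

Its transform $\int\mathcal J(y)e^{-2\pi ity}dy$ equals $\pi t(1-|t|)\cot\pi t+|t|\in[0,1]$ for $|t|<1$ and vanishes otherwise. With $\lambda=k/2\pi$, define

$$
q_u^\pm(p)=\int_{\lambda(p-u)}^{\lambda(p+1)}\mathcal J(y)\,dy\ \pm\ \tfrac12\big[\mathcal K(\lambda(p+1))+\mathcal K(\lambda(p-u))\big].
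$$

**Lemma A.2.** *(a) For $p\in[0,1]$ and $u\in(0,1)$,*

$$
q_u^-(p)\le\mathbf 1\{p\le u\}\le q_u^+(p),\qquad q_u^+(p)-q_u^-(p)\le2\min\Big\{1,\frac4{k^2(p-u)^2}\Big\}.
$$

*Also $q_u^\pm(p)=\int_{-k}^ke^{i\omega p}b_u^\pm(\omega)d\omega$, with $|b_u^\pm(\omega)|\le3/(1+|\omega|)$.*

*(b) Define $L,U$ by (4.1) with arbitrary integrable functions $f_x$ in place of $\hat\varphi_x$. Suppose a structure satisfies*

$$
\max_x\int_{-k}^k\frac{3\,|f_x(\omega)-Ee^{i\omega p_x}|}{1+|\omega|}\,d\omega\le e. \tag{A.2}
$$

*Then $L_x\le H_x\le U_x$ in that structure. If it also satisfies Assumption 2(i), then $U_x(u)-L_x(u)\le4e+C/k$ for $u\in F(I_2+v_x)$.*

*Proof.* (a) For $p\ne u$ the indicator equals $\frac12[\operatorname{sgn}(p+1)-\operatorname{sgn}(p-u)]$. The bracketing follows from Vaaler's inequality, and it extends to $p=u$ by continuity. The bound on the difference uses $\mathcal K(\lambda y)\le\min\{1,4/(ky)^2\}$ and $p+1\ge|p-u|$.

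The first term of $q_u^\pm$ is the convolution of $\mathbf 1_{[-1,u]}$ with $\lambda\mathcal J(\lambda\,\cdot)$. Its Fourier transform $\int e^{-i\omega p}(\cdot)\,dp$ vanishes outside $[-k,k]$ and is bounded by $\min\{2,2/|\omega|\}\le4/(1+|\omega|)$. The transform of the second term also vanishes outside $[-k,k]$, and on that interval it is bounded by $2\pi/k\le4\pi/(1+|\omega|)$. Fourier inversion gives the claim, since $(4+4\pi)/2\pi<3$.

(b) By (a) and (A.2), $\operatorname{Re}\int b_u^\pm f_x$ is within $e$ of $Eq_u^\pm(p_x)$. This gives $L_x\le H_x\le U_x$ and

$$
U_x(u)-L_x(u)\le4e+E(q_u^+-q_u^-)(p_x).
$$

Under Assumption 2(i), $p_x$ has a density bounded by $M^2$ within distance $M^{-2}$ of such a point $u$. The last expectation is therefore at most $16M^2/k+8M^4/k^2$. ∎

**Lemma A.3.** *(a) If a structure with coefficient $a$ satisfies $L_x\le H_x\le U_x$ on $\mathcal U_k$ for all $x$, then $a\in\mathcal P(L,U)$.*

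*(b) Suppose Assumption 2(i) holds. There is $\varepsilon_0>0$, depending only on $\mathcal X$ and $M$, with the following property. Let $1/k\le\varepsilon\le\varepsilon_0$, and suppose*

$$
L_x(u)\ge H_x(u)-\varepsilon,\qquad U_x(u)\le H_x(u)+\varepsilon
$$

*for all $x$ and all grid points $u\in F(I_2+v_x)$. Then every $a\in\mathcal P(L,U)$ satisfies $\|a-\alpha_0\|\le C\varepsilon$.*

*Proof.* (a) If $L_x(u)>U_z(u')$, then $H_x(u)>H_z(u')$. So the constraint in (3.1) holds with $\psi=F^{-1}$.

(b) Since $\|\alpha_0\|\ge1$ and $\mathcal X$ is not contained in a hyperplane, $D$ is bounded below by a positive constant. Put $\eta=M(M^2+3)\varepsilon$, and take $\varepsilon_0$ so small that $\eta\le\min\{d,D/2\}$. This also ensures $M/k\le d$. Let $(a,\psi)$ satisfy the constraints in (3.1).

*Step 1: an approximate functional equation.* For $s\in I_1$, let $u=\lfloor kF(s+v_x)\rfloor/k$. Then $u=F(\bar s+v_x)$ for some $\bar s\in[s-M/k,s]\subset I_2$. Hence $u\in\mathcal U_k$ and $H_x(u)=G(\bar s)$, so that

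$$
L_x(u)\ge G(s)-(M^2+1)\varepsilon,\qquad U_x(u)\le G(s)+\varepsilon .
$$

If $s,s'\in I_1$ and $s-s'\ge\eta$, then $G(s)-G(s')\ge(M^2+3)\varepsilon$. The corresponding constraint in (3.1) is therefore present. With the step function $\chi(y)=\psi(\lfloor kF(y)\rfloor/k)$, it reads

$$
\chi(s+v_x)-x'a\ \ge\ \chi(s'+v_z)-z'a\qquad\text{for all }x,z\text{ and all }s,s'\in I_1\text{ with }s-s'\ge\eta. \tag{A.3}
$$

*Step 2: integration.* Let $x^0$ and $x^1$ be cells with the smallest and the largest true index. Put

$$
\bar v_x=(x-x^0)'\alpha_0\in[0,D],\qquad w_x=(x-x^0)'a,\qquad w=w_{x^1},\qquad \chi_0(s)=\chi(s+v_{x^0}).
$$

Fix $x$, and let $A=\bar v_x+\eta$ and $B=D-\eta$. Both are positive. Applying (A.3) to the pairs $(x,x^0)$ and $(x^0,x^1)$ gives

$$
\chi_0(s+A)-\chi_0(s)\ge w_x\ \text{ on }[c_0,c_0+B],\qquad \chi_0(s+B)-\chi_0(s)\le w\ \text{ on }[c_0,c_0+A].
$$

The integrals of the two left sides over these intervals coincide, because each equals

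$$
\int_{c_0}^{c_0+A+B}\chi_0-\int_{c_0}^{c_0+A}\chi_0-\int_{c_0}^{c_0+B}\chi_0 .
$$

Consequently

$$
(D-\eta)\,w_x\le(\bar v_x+\eta)\,w. \tag{A.4}
$$

Condition (A.3) is preserved when $\chi(y)$, $\alpha_0$, $a$ and $I_1$ are replaced by $-\chi(-y)$, $-\alpha_0$, $-a$ and $-I_1$. This replacement exchanges $x^0$ and $x^1$, so the same argument yields

$$
(D-\eta)(w-w_x)\le(D-\bar v_x+\eta)\,w. \tag{A.5}
$$

*Step 3: normalization.* Adding (A.4) and (A.5) gives $w\ge0$. With $\mu=w/(D-\eta)$, the two inequalities imply $|w_x-\mu\bar v_x|\le2\mu\eta$ for all $x$. The vectors $x-x^0$ span $\mathbb R^K$, so $\|a-\mu\alpha_0\|\le C\mu\eta$.

The first coordinates of $a$ and $\alpha_0$ both equal $1$, hence $|1-\mu|\le C\mu\eta$. For small $\varepsilon_0$ this forces $\mu\le2$, and then $\|a-\alpha_0\|\le C\varepsilon$. ∎

### A.2 Auxiliary results for the lower bounds

Under Assumption 3(ii), the probability of a history $h=(x_t,y_t)_{t\le T}$ given $c$ and $W=w$ factors as $\pi(h\mid w)\,\Lambda_h(c)$. Here $\pi$ is the product of the transition probabilities of the regressors, and

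$$
\Lambda_h(c)=\prod_{t=1}^TF(c+v_{x_t})^{y_t}\big(1-F(c+v_{x_t})\big)^{1-y_t}.
$$

Let $g_w$ denote the normal density in Assumption 3(iii).

**Lemma A.4.** *Suppose Assumption 3(i) holds. There is $\kappa_0>0$ such that, for every small $\Delta_0$, some $\Delta\in[\Delta_0/2,\Delta_0]$ has the following property. Every structure with parameters $(\alpha_0,F)$ and $c\in\Delta\mathbb Z$ is observationally equivalent to a structure with coefficient $a$, for each $a\in\mathcal A$ with $\|a-\alpha_0\|\le\kappa_0\Delta$.*

*Proof.* Let $\Delta_0\le\min_{x\ne z}|v_x-v_z|$ and $\eta_0=1/(6J^2)$. As $1/\Delta$ runs through $[1/\Delta_0,2/\Delta_0]$, each ratio $(v_x-v_z)/\Delta$ with $x\ne z$ moves at constant speed through an interval of length at least $1$. It is within $\eta_0$ of an integer for at most a fraction $6\eta_0$ of the time.

There are fewer than $J^2/2$ pairs of cells, so some $\Delta$ avoids all these events. For this $\Delta$, the points $j\Delta+v_x$, $j\in\mathbb Z$, $x\in\mathcal X$, are at least $\eta_0\Delta$ apart.

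If $\max_x|x'(a-\alpha_0)|\le\eta_0\Delta/4$, the points $j\Delta+x'a$ come in the same order. The piecewise linear map $\chi$ with $\chi(j\Delta+v_x)=j\Delta+x'a$ is then an increasing homeomorphism of $\mathbb R$. Put $\tilde F=F\circ\chi^{-1}$. We have $\tilde F(c+x'a)=F(c+v_x)$ for all $c\in\Delta\mathbb Z$ and all $x$, so the same joint law satisfies (2.1) with $(a,\tilde F)$. ∎

We also need the standard error bound for the trapezoidal rule (see Trefethen and Weideman, 2014). Let $f$ be analytic near the strip $|\operatorname{Im}c|\le y$, and bounded on the strip by a multiple of a normal density in $\operatorname{Re}c$. Then

$$
\Big|\Delta\sum_{j\in\mathbb Z}f(j\Delta)-\int f\Big|\le\frac{\int|f(s+iy)|\,ds+\int|f(s-iy)|\,ds}{e^{2\pi y/\Delta}-1}. \tag{A.6}
$$

Indeed, by Poisson summation the error is the sum of the Fourier transform of $f$ at the frequencies $2\pi j/\Delta$, $j\ne0$. Shifting the contour bounds each term by $e^{-2\pi|j|y/\Delta}$ times one of the two integrals.

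For $|y|\le1$ we shall use

$$
|g_w(s+iy)|\le e^{M/2}g_w(s),\qquad |1+e^{s+iy}|\ge(1+e^s)\cos(y/2). \tag{A.7}
$$

The second bound holds because $|1+e^{s+iy}|^2=(1+e^s)^2-4e^s\sin^2(y/2)$.

### A.3 Proofs in Section 3

**Proof of Theorem 3.1.** Take $k=\lfloor\vartheta m\rfloor$, $f_x=\varphi_x$ and

$$
e=6\log(1+k)\,e^{k^2/2m}\sqrt\delta .
$$

By Lemma A.1, $e\le1/k$ for a small enough constant $\vartheta>0$ and all large $T$.

Every structure that generates the true law of the observables has the same $\varphi_x$ and $\delta$. By (A.1), each such structure satisfies (A.2). Lemmas A.2(b) and A.3(a) then give $\mathcal A_T\subset\mathcal P(L,U)$.

For the true structure, Lemma A.2(b) verifies the hypothesis of Lemma A.3(b) with $\varepsilon=C/k$. Since $m\ge T/M$, the result follows. ∎

**Proof of Theorem 3.2.** (a) Fix $w$. The mean of the bounded random vector $(\Lambda_h(c))_h$ given $W=w$ lies in the relative interior of the convex hull of its support. Draw an i.i.d. sequence from the law of $c$ given $W=w$. Almost surely the corresponding vectors are dense in that support, so the mean is a convex combination of finitely many of them.

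Do this independently for each $w$. We obtain an observationally equivalent structure in which $c$ takes finitely many values $c_j$. The conditional laws of $c$ have no atoms and the $v_x$ are distinct, so the points $c_j+v_x$ are almost surely all distinct. For $a$ near $\alpha_0$, the points $c_j+x'a$ have the same order. Define $\chi$ and $\tilde F$ as in Lemma A.4, with $\chi$ of slope one in the tails.

(b) We construct an equivalent structure with $c$ on a grid of mesh of order $1/T$. Let $N=JT$ and

$$
Q(c)=\prod_x(1+e^{c+v_x})^T,\qquad \mathcal V=\{R(e^c)/Q(c):R\text{ a polynomial of degree at most }N\}.
$$

For the logit, $\mathcal V$ contains the constants and every $\Lambda_h$. Take $\Delta$ from Lemma A.4 with $\Delta_0=1/(A_0T)$, where $A_0\ge2J$ is a constant chosen below.

Since $\Delta\le1/(2N)$, there are equally spaced points $s_0<\dots<s_N$ in $\Delta\mathbb Z\cap[0,1]$ with spacing at least $1/(2N)$. The functions

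$$
f_j(c)=\frac{Q(s_j)}{Q(c)}\prod_{l\ne j}\frac{e^c-e^{s_l}}{e^{s_j}-e^{s_l}}
$$

belong to $\mathcal V$, and $f=\sum_jf(s_j)f_j$ for every $f\in\mathcal V$.

On the strip $|\operatorname{Im}c|\le1$ we have the following bounds, the second by (A.7):

$$
|e^c-e^{s_l}|\le e\,(1+e^{\operatorname{Re}c}),\qquad |Q(c)|\ge C^{-N}(1+e^{\operatorname{Re}c})^N,\qquad Q(s_j)\le C^N,
$$

$$
\prod_{l\ne j}|e^{s_j}-e^{s_l}|\ge\frac{j!\,(N-j)!}{(2N)^N}\ge(4e)^{-N}.
$$

Hence $|f_j|\le C_1^N$ on the strip, with $C_1$ independent of $A_0$ and $T$.

Let $\xi_{j,w}=\int f_jg_w-\Delta\sum_lf_j(l\Delta)g_w(l\Delta)$. Choose $A_0$ with $\pi A_0\ge J\log C_1$, so that $C_1^N\le e^{\pi/\Delta}$. Then (A.6) with $y=1$ gives $|\xi_{j,w}|\le Ce^{-\pi/\Delta}$.

Give each point $l\Delta$ the weight $\Delta g_w(l\Delta)$, and add $\xi_{j,w}$ at $s_j$. The densities $g_w$ are bounded below on $[0,1]$ uniformly in $w$, so all weights are positive for large $T$. By construction these weights integrate each $f_j$, and hence each $f\in\mathcal V$, exactly as $g_w$ does. They therefore sum to one and reproduce the probability of every history.

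Lemma A.4 now shows that $\mathcal A_T$ contains all $a\in\mathcal A$ with $\|a-\alpha_0\|\le\kappa_0/(2A_0T)$. ∎

**Proof of Theorem 3.3.** Choose a smooth $1$-periodic function $\phi$ that equals $1$ on the interval supporting $c$ and vanishes on some other interval. Rotation by the irrational $\theta$ brings every point into the latter interval, modulo $1$, within a bounded number of steps. Hence

$$
\Theta(s)=-\sum_{j\ge0}\prod_{l=0}^j\phi(s+l\theta)
$$

is a finite sum and defines a smooth $1$-periodic function. It satisfies $\Theta(s)=\phi(s)\,(\Theta(s+\theta)-1)$. In particular, $\Theta(c+\theta)-\Theta(c)=1$ on the support of $c$.

For $|\zeta|\le1/(2\sup|\Theta'|)$, the map $\chi(s)=s+\zeta\Theta(s)$ is an increasing homeomorphism of $\mathbb R$. On the support of $c$,

$$
\chi(c+1)=\chi(c)+1,\qquad \chi(c+\theta)=\chi(c)+\theta+\zeta .
$$

Thus (2.1) holds with fixed effect $\chi(c)$, distribution function $F\circ\chi^{-1}$ and coefficient $(1,\theta+\zeta)$. ∎

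### A.4 Proofs in Sections 4 and 5

**Proof of Theorem 4.1.** Let $u=j/m\in[\rho,1-\rho]$, and let $\Gamma$ be an independent Gamma variable with shape $j+1$ and unit scale. By the relation between the Poisson and Gamma laws,

$$
P(S_x^*\le j)=P(mp_x<\Gamma)=E\,H_x(\Gamma/m).
$$

We have $E(\Gamma/m-u)=1/m$ and $E(\Gamma/m-u)^2\le2/m$. The smoothness condition and $0\le H_x\le1$ imply that $H_x'(u)\le C$ and

$$
|H_x(y)-H_x(u)-H_x'(u)(y-u)|\le C(y-u)^2\quad\text{for all }y.
$$

Hence $|P(S_x\le j)-H_x(u)|\le C/m+\delta$.

Let $e^*$ be the maximum of $|\hat H_x-H_x|$ over all cells and all grid points in $[\rho,1-\rho]$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $e^*=O_p(1/T+n^{-1/2})$.

By Lemma A.3(a), the polyhedron with allowance $e^*$ contains $\alpha_0$, so the selected allowance is at most $e^*$. Lemma A.3(b) then applies with $\varepsilon=2e^*+1/m$, with probability tending to one. ∎

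**Proof of Theorem 4.2.** (a) Define

$$
V=\sum_x\int_{-m}^m\Big[e^{-\omega^2/2m}|\hat\varphi_x(\omega)-\varphi_x(\omega)|+\big(\delta^{1/2}-\hat\delta^{1/2}\big)_+\Big]\frac{3\,d\omega}{1+|\omega|}.
$$

By (A.1), the first term in brackets has mean at most $n^{-1/2}$. So does the second, since it vanishes if $\delta=0$ and is otherwise at most $|\delta-\hat\delta|/\sqrt\delta$. By Markov's inequality, the event

$$
\mathcal G=\big\{V\le12J\tau^{-1}\log(1+m)\,n^{-1/2}\big\}
$$

has probability at least $1-\tau$.

Consider any structure that generates the true law of the observables, and any $k\le m$. By (A.1) and the triangle inequality, the left side of (A.2) with $f_x=\hat\varphi_x$ is at most

$$
e^{k^2/2m}\big(V+6\log(1+m)\,\hat\delta^{1/2}\big).
$$

On $\mathcal G$ this is at most $e(k)$. The bound holds simultaneously for all such structures and all $k\le m$, in particular for $\hat k$. Lemmas A.2(b) and A.3(a) give $\mathcal A_T\subset\widehat{\mathcal A}$ on $\mathcal G$.

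(b) By Markov's inequality, $\hat\delta\le\sqrt\delta$ with probability at least $1-\sqrt\delta\to1$. Let

$$
k_0=\big\lfloor\vartheta\sqrt{m\min\{m,\log n\}}\big\rfloor .
$$

On that event,

$$
k_0\,e(k_0)\le C\log T\,\Big(\sqrt{T\log n}\;n^{(\vartheta^2-1)/2}+Te^{\vartheta^2m/2}\delta^{1/4}\Big).
$$

Since $n\ge T^2$ and $\delta\le Ce^{-m/C}$, the right side tends to zero for a small enough constant $\vartheta>0$. Hence $\hat k\ge k_0$ for large $T$.

On $\mathcal G$ the true structure satisfies (A.2) with $e=e(\hat k)\le1/\hat k$. Lemmas A.2(b) and A.3(b) place $\widehat{\mathcal A}$ within distance $C/\hat k\le C/k_0$ of $\alpha_0$. Finally, $1/k_0\le Cr_{n,T}$. ∎

**Proof of Theorem 4.3.** Suppose first that $n\le e^T$. For both distributions and $|y|\le1$,

$$
|F(s+iy)|+|1-F(s+iy)|\le e^{y^2/2}.
$$

For the logit this follows from (A.7) and $1/\cos(y/2)\le e^{y^2/2}$. For the probit it follows by integrating the normal density along the line $\operatorname{Im}c=y$, where its modulus is multiplied by $e^{y^2/2}$. Summing out $y_T,x_T,\dots,y_1,x_1$ in turn gives

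$$
\sum_h\pi(h\mid w)\,|\Lambda_h(s\pm iy)|\le e^{Ty^2/2}.
$$

Take $y=\sqrt{(\log n)/T}\le1$, and take $\Delta$ from Lemma A.4 with $\Delta_0=(T\log n)^{-1/2}$. Apply (A.6) to each $\Lambda_hg_w$ and sum over histories:

$$
\sum_h\pi(h\mid w)\Big|\Delta\sum_j\Lambda_h(j\Delta)g_w(j\Delta)-\int\Lambda_hg_w\Big|\le\frac{2e^{M/2}n^{1/2}}{n^{2\pi}-1}=O(n^{-5}).
$$

In particular, the weights $\Delta g_w(j\Delta)$ sum to $1+O(n^{-5})$. Normalize them and use them as the law of $c$ given $W=w$. The law of one unit's observables changes by $O(n^{-5})$ in total variation, and the law of the sample changes by $O(n^{-4})$.

By Lemma A.4, the new law is generated by a structure whose coefficient $a$ satisfies $\|a-\alpha_0\|=\kappa_0\Delta$. Since $\log n\le T$, this distance is at least $\kappa_0r_{n,T}/4$.

Under the true law, a valid confidence set therefore contains $a$ with probability at least $1-\tau-o(1)$. It contains $\alpha_0$ with probability at least $1-\tau$. So it contains both with probability at least $1-2\tau-o(1)$.

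If $n>e^T$ and $F$ is logistic, then $r_{n,T}\le2/T$. Use the same argument with the exactly equivalent structure from Theorem 3.2(b). ∎

**Proof of Theorem 5.1.** Let $I$ be the given interval and $T_1=\lfloor T/2\rfloor$. Choose $\rho_1$ so that $F(c+v_x)\in[2\rho_1,1-2\rho_1]$ for all $c\in I$ and all $x$. Let $\mathcal S$ be the selection event.

The Azuma–Hoeffding inequality gives $P(\mathcal S\mid c)\ge1-2e^{-2\rho_1^2T_1}$ on $I$. Thus $P(\mathcal S)$ is bounded away from zero, and the density of $c$ given $\mathcal S$ is bounded above and below on $I$. This proves Assumption 2(i) for large $M$.

Outside some compact interval $I^*$, either all the probabilities $F(c+v_x)$ are at most $\rho_1/2$ or all are at least $1-\rho_1/2$. The same inequality then gives $P(\mathcal S\mid c)\le e^{-\rho_1^2T_1/2}$ for $c\notin I^*$.

For $c\in I^*$, all choice probabilities lie in $[\rho_2,1-\rho_2]$ for some $\rho_2>0$. Divide the remaining periods into $B=\lfloor(T-T_1)/(\ell+1)\rfloor$ blocks of length $\ell+1$. Given $c$ and everything before a block, the last regressor in that block equals any given cell with probability at least $\pi_1=\pi_0\rho_2^{\ell}$. So $N_x$ stochastically dominates a Binomial$(B,\pi_1)$ variable, conditionally on $c$ and the first $T_1$ periods.

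Take $m=\lfloor\pi_1B/4\rfloor$. Hoeffding's inequality and a union bound over cells give

$$
P\big(\min_xN_x<2m\mid\mathcal S\big)\le Je^{-\pi_1^2B/2}+e^{-\rho_1^2T_1/2}/P(\mathcal S).
$$

This proves Assumption 2(ii) for large $M$. ∎
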